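# The exact risk of isotonic regression after LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract:** A monotone single index model with Gaussian covariates can be fitted by running LASSO and then regressing the response isotonically on the fitted values, using the same sample twice. Neykov (2019) bounded the error of this procedure from above, assuming a Lipschitz link, additive Gaussian noise and an irrepresentable covariance. We determine the error exactly, to first order, without these assumptions. Both the in-sample and the integrated squared error are the sum of two terms, each with leading constant one. The first is the error of the best link for the estimated direction. The second is the risk of isotonic regression with the true direction known, whose constant we compute for every monotone link of at most linear growth. We also prove a finite sample oracle inequality. The proofs rest on a rotation argument which reduces the dependence between the two steps to a problem in three dimensions.

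**Keywords and phrases:** Monotone single index models, isotonic regression, LASSO, exact risk, data reuse, Chernoff distribution.

## 1. Introduction

A single index model replaces the linear mean of ordinary regression by an unknown function of one linear combination of the covariates. When this function is increasing, it is natural to estimate the direction by penalized least squares and the function by isotonic regression. Each step is well understood. Their composition is harder to study, because the second step orders the data by a score already fitted to the same responses.

We consider $n$ independent observations from the model

$$Y=F(X^\top\beta^*,\varepsilon),\qquad X\sim N(0,\Sigma),\qquad Z:=X^\top\beta^*\sim N(0,1),\tag{1.1}$$

where $\beta^*\in\mathbb R^p$, the noise $\varepsilon$ is independent of $X$, and $F$ is nondecreasing in its first argument. The link and the variance function are

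$$f(z)=\mathbb EF(z,\varepsilon),\qquad \sigma^2(z)=\operatorname{Var}F(z,\varepsilon).$$

Examples are the additive model $Y=f(Z)+\varepsilon$ and the binary model $Y=1\{\varepsilon\le f(Z)\}$ with uniform $\varepsilon$. Let $\bar\beta$ be the LASSO direction and $\hat f$ the isotonic fit along it. With $X$ a new observation and $\mathcal D$ the data, the errors of interest are

$$R_{\rm in}=\frac1n\sum_{i=1}^n\big[\hat f(X_i^\top\bar\beta)-f(X_i^\top\beta^*)\big]^2,\qquad R_{\rm out}=\mathbb E\Big(\big[\hat f(X^\top\bar\beta)-f(X^\top\beta^*)\big]^2\,\Big|\,\mathcal D\Big).$$

The main result of Neykov [14, Theorem 3.3 and Corollary 3.6] is that, for an $s$-sparse $\beta^*$ and with high probability,

$$R_{\rm in}\lesssim \frac{(\log n)^{1/3}}{n^{2/3}}+\frac{s\log p}{n},\tag{1.2}$$

the first logarithm being absent for bounded $f$. It requires additive Gaussian noise, a Lipschitz link and an irrepresentable condition on $\Sigma$. For new observations, [14] bounds the absolute error conditionally on $X^\top\bar\beta$ falling in the range of the data, and requires in addition that $s\log n\ll\sqrt n$.

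### 1.1. Contributions

We replace (1.2) by an equality. Let $\hat\rho$ be the correlation between $X^\top\bar\beta$ and $X^\top\beta^*$ for a new $X$. Let $\mathcal A(\hat\rho)$ be the smallest mean squared error with which any function of $X^\top\bar\beta$ approximates $f(X^\top\beta^*)$. We show that both $R_{\rm in}$ and $R_{\rm out}$ equal

$$(1+o_P(1))\,\mathcal A(\hat\rho)+(\kappa+o_P(1))\,n^{-2/3},\tag{1.3}$$

where

$$\kappa=\mathbb E(\mathbb C^2)\int\big[4\sigma^2(z)f'(z)\big]^{2/3}\phi(z)^{1/3}\,dz.\tag{1.4}$$

Here $f'$ is the almost everywhere derivative, $\phi$ is the standard normal density, and $\mathbb C$ has Chernoff's distribution, with $\mathbb E\mathbb C^2\approx0.2636$. The first term of (1.3) would be paid out of sample by someone who knew the best link for $\bar\beta$. The second is paid by isotonic regression when $\beta^*$ is known. So using the data twice costs nothing to first order.

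Formula (1.3) holds as soon as $\hat\rho>0$ and LASSO selects at most $k$ variables, where $k\log(ep/k)=o(n/\log^2n)$. Nothing else is assumed about $\Sigma$, $\beta^*$ or the penalty, which may be chosen by cross validation. The link may be discontinuous, and the noise may be non-Gaussian and non-additive.

Our second result is a finite sample oracle inequality. Under a compatibility condition that is weaker than the irrepresentable condition, and for absolutely continuous $f$, it yields

$$R_{\rm in}\vee R_{\rm out}\lesssim n^{-2/3}+\mathbb E[f'(Z)^2]\,\frac{s\log p}{n}.$$

This removes the factor $(\log n)^{1/3}$ from (1.2) and answers four questions in [14, Section 6]. The irrepresentable condition, the restriction $s\log n\ll\sqrt n$ and the conditioning on the range can all be dropped, and absolute error can be replaced by squared error.

### 1.2. Related work

Least squares recovers the direction of $\beta^*$ under Gaussian designs [11], and so does LASSO [15]. For fixed $p$, Balabdaoui, Durot and Jankowski [1] obtain cube root rates for least squares and plug-in estimators of a monotone single index model. Iterative algorithms are studied in [9] and, in the sparse case, in [6]. The latter allows non-Gaussian designs and proves a squared error of order $s\log^2(np)\,n^{-2/3}$ for bounded Lipschitz links. The algorithm of [21] handles discontinuous links and adversarial labels, with a sample size polynomial in $p$. These results, like (1.2), are upper bounds up to constants. We know of no earlier exact risk formula for the two step procedure.

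When $p/n$ converges to a positive limit, Bellec [2] approximates the fitted values of convex M-estimators in terms of the true index, the response and Gaussian noise. Sawaya, Uematsu and Imaizumi [16] use such an approximation to estimate a smooth link by deconvolution, assuming that the noise terms are jointly standard normal. Our Lemma 2.2 is an exact and joint statement of this kind for estimators based on squared loss. Its proof uses a classical invariance, which underlies rotation tests [10]; see [24] for related representations in coefficient space. The Gaussian smoothing of the link that defines $\mathcal A$ also appears in [12, 21].

For isotonic regression with a known design, the pointwise limit is due to Brunk [5], risk bounds are given by Zhang [23], and exact constants for smooth strictly monotone functions on a compact interval by Durot [7]. Proposition 4.3 builds on their methods. It adds a concentration bound and covers nonsmooth links and unbounded designs.

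### 1.3. Notation

The matrix $\mathbb X$ has rows $X_i^\top$. The vectors $\mathbf Y,\mathbf Z,\mathbf 1\in\mathbb R^n$ have entries $Y_i,Z_i,1$. We put $\langle x,y\rangle_n=x^\top y/n$ and $\|x\|_n^2=\langle x,x\rangle_n$, and use the same symbol for the empirical norm of a function. Further, $\|h\|_\Sigma^2=h^\top\Sigma h$ and $\|g\|_\phi^2=\int g^2\phi$. We write $S=\operatorname{supp}\beta^*$, $s=|S|$ and $\Upsilon=\mathbb E(YZ)$, and assume $p\ge2$. The variable $\mathbb C$ is the minimizer of $B(x)+x^2$, where $B$ is a two-sided Brownian motion.

The positive constants $c,C$ depend only on the constant $K$ in our assumptions and may change between lines. In the proofs, $n$ exceeds such a constant and $b=C\log n$ with $C$ sufficiently large. "With overwhelming probability" (w.o.p.) means with probability at least $1-Cn^{-20}$.

### 1.4. Organization

Section 2 describes the procedure and the reduction to three dimensions. Section 3 states the in-sample results. Section 4 treats new observations and contains the central proof. Section 5 works out an example, and Section 6 discusses limitations. The remaining proofs are in the appendices.

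## 2. Background and methodology

A *Gram estimator* is a measurable function of $(\mathbb X^\top\mathbb X,\mathbb X^\top\mathbf Y,\mathbb X^\top\mathbf 1,\mathbf Y)$ with values in $\mathbb R^p$. The main example is LASSO,

$$\hat\beta\in\operatorname*{argmin}_\beta\ \tfrac12\|\mathbf Y-\mathbb X\beta\|_n^2+\lambda\|\beta\|_1,\tag{2.1}$$

with a fixed rule for choosing among minimizers. Square-root LASSO, forward selection and best subset selection are others, with or without centering and scaling.

- **Step I.** Let $\hat\beta$ be chosen, by an arbitrary data dependent rule, from a fixed list of at most $n$ Gram estimators. Put $\bar\beta=\hat\beta/\|\hat\beta\|_\Sigma$.
- **Step II.** List the responses in increasing order of $X_i^\top\bar\beta$, breaking ties arbitrarily. Let $\hat{\mathbf f}$ be the projection of this list on the cone of nondecreasing vectors. Set $\hat f(x)=\hat{\mathbf f}_j$, where $j=1\vee\#\{i:X_i^\top\bar\beta\le x\}$.

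With (2.1) in Step I this is the full data procedure of [14]. The predictor $x\mapsto\hat f(x^\top\bar\beta)$ does not depend on how $\hat\beta$ is normalized, so it can be computed without knowing $\Sigma$. Define

$$\hat\rho=\bar\beta^\top\Sigma\beta^*,\qquad\hat\theta=\sqrt{1-\hat\rho^2},$$

with $\hat\rho=0$ if $\|\hat\beta\|_\Sigma=0$.

We first describe the price of a wrong direction. For $\rho\in[0,1]$ put $\theta=\sqrt{1-\rho^2}$ and

$$T_\rho f(u)=\int f(\rho u+\theta x)\phi(x)\,dx,\qquad\mathcal A(\rho)=\|f\|_\phi^2-\|T_\rho f\|_\phi^2.$$

If $(Z,U)$ is standard bivariate normal with correlation $\rho$, then $T_\rho f(U)=\mathbb E(f(Z)\mid U)$. Hence, for $\hat\rho>0$,

$$R_{\rm out}=\mathcal A(\hat\rho)+\|\hat f-T_{\hat\rho}f\|_\phi^2.\tag{2.2}$$

Let $J=\mathbb Ef'(Z)^2$ if $f$ is locally absolutely continuous, and $J=\infty$ otherwise. The following facts are standard.

**Lemma 2.1.** *Let $f$ be nondecreasing with $|f(z)|\le C(1+|z|)$. Then $\Upsilon^2\theta^2\le\mathcal A(\rho)\le C\theta$, and $\mathcal A(\rho)/\theta^2$ increases to $J$ as $\theta\downarrow0$. If $f$ has a jump, then $\mathcal A(\rho)\ge c_f\theta$ for some $c_f>0$. For $\rho,\rho'\in[0,1]$,*

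$$\|T_\rho f-T_{\rho'}f\|_\phi^2\le|\mathcal A(\rho)-\mathcal A(\rho')|\le C|\rho-\rho'|^{1/2}.\tag{2.3}$$

We next describe the effect of reusing the data. The vector $W=X-Z\Sigma\beta^*$ is Gaussian and independent of $(Z,\varepsilon)$. Let $\mathbb W$ have rows $W_i^\top$. Then

$$\mathbb X\bar\beta=\hat\rho\,\mathbf Z+\hat\theta\,\mathbf w,\qquad\mathbf w=\mathbb W\bar\beta/\hat\theta.$$

On a fresh sample, $\mathbf w$ would be standard Gaussian and independent of $(\mathbf Z,\mathbf Y)$. Let $\mathbf P$ be the orthogonal projection on $\operatorname{span}(\mathbf 1,\mathbf Z,\mathbf Y)$, and let $\mathbf P^\perp=\mathbf I-\mathbf P$. We measure the departure from a fresh sample by the *leakage*

$$\hat\ell=\|\mathbf P\mathbf w\|_n+\big|\|\mathbf w\|_n-1\big|,$$

with $\hat\ell=0$ when $\hat\theta=0$. The next lemma shows that a Gram estimator can overfit in no other way.

**Lemma 2.2.** *Let $\hat\beta$ be a Gram estimator and $n\ge4$. On an extension of the probability space there is $\mathbf G\sim N(0,\mathbf I_n)$, independent of $(Z_i,\varepsilon_i)_{i\le n}$, such that $\mathbf P^\perp\mathbb W\hat\beta$ is a nonnegative multiple of $\mathbf P^\perp\mathbf G$.*

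*Proof.* Condition on $(Z_i,\varepsilon_i)_{i\le n}$. Let $O$ be an orthogonal matrix fixing $\mathbf 1,\mathbf Z,\mathbf Y$. Then $O\mathbb W$ has the law of $\mathbb W$. Replacing $\mathbb W$ by $O\mathbb W$ replaces $\mathbb X=\mathbf Z(\Sigma\beta^*)^\top+\mathbb W$ by $O\mathbb X$ and leaves $\hat\beta$ unchanged. It therefore replaces $\mathbf r=\mathbf P^\perp\mathbb W\hat\beta$ by $O\mathbf r$.

It follows that the direction of $\mathbf r$ is uniform on the unit sphere of the range of $\mathbf P^\perp$, if we draw an independent uniform direction when $\mathbf r=0$. Multiply this direction by an independent $\chi$ variable with $\operatorname{rank}\mathbf P^\perp$ degrees of freedom, and add $\mathbf P\mathbf G'$ for an independent $\mathbf G'\sim N(0,\mathbf I_n)$. The result has conditional law $N(0,\mathbf I_n)$. □

Thus, whatever $p$ and $\Sigma$ are, Step II sorts the i.i.d. points $(Z_i,Y_i,G_i)\in\mathbb R^3$ along a data dependent direction in $\mathbb R^3$.

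## 3. In-sample prediction

**Assumption 3.1** (Response). *For some $K\ge1$ and all $z,e$,*

$$|F(z,e)|\le K(1+|z|+|e|),\quad\mathbb Ee^{\varepsilon^2/K^2}\le2,\quad\Upsilon\ge1/K,\quad\operatorname{Var}(Y-\Upsilon Z)\ge1/K.$$

Any additive model with nondegenerate sub-Gaussian noise and a nonconstant link that is bounded or Lipschitz satisfies this for some $K$. So does any binary model with a nonconstant link. In asymptotic statements, $F$ and the law of $\varepsilon$ are fixed, while $p$, $\Sigma$, $\beta^*$ and Step I vary freely with $n$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and that $\mathbb P(\hat\rho>0,\ \hat\ell\le\ell_n)\to1$ for a positive sequence $\ell_n\to0$. Then $\kappa<\infty$ and, for every fixed $j$,*

$$R_{\rm in}=(1+o_P(1))\,\mathcal A(\hat\rho)+(\kappa+o_P(1))\,n^{-2/3}+o_P(\ell_n^{\,j}).\tag{3.1}$$

*The last term can be omitted if $\ell_n\log n\to0$.*

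**Remark 3.3.** The constant $\hat\beta\equiv\beta^*$ is a Gram estimator, so $\kappa n^{-2/3}$ is indeed the error with a known direction. Some restriction on Step I is unavoidable. If $\mathbb X\hat\beta=\mathbf Y$, Step II interpolates and $R_{\rm in}\to\mathbb E\sigma^2(Z)$, whereas $\mathcal A\le\operatorname{Var}f(Z)$.

We give two ways of checking the hypothesis. The first bounds $\hat\ell$ by the number of selected variables, which is observed. The second also controls $\hat\rho$, and uses the following condition.

**Assumption 3.4** (Compatibility). *We have $\max_j\Sigma_{jj}\le K$ and, for all $h\in\mathbb R^p$,*

$$\|h_S\|_1\le(1-1/K)\|h_{S^c}\|_1+K\sqrt s\,\|h\|_\Sigma.$$

This holds if $\Sigma$ has a bounded diagonal and a smallest eigenvalue bounded away from zero. It also follows from Assumption 3.1 of [14], as we check in Appendix B.

**Proposition 3.5.**

*(i) Let $1\le k\le p$, and let $\Sigma$ and $\beta^*$ be arbitrary. With probability at least $1-C/n$, every $\hat\beta$ with at most $k$ nonzero entries and $\|\hat\beta\|_\Sigma>0$ satisfies*

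$$\hat\ell\le C\sqrt{\frac{k\log(ep/k)+\log n}{n}}.$$

*(ii) Suppose that Assumptions 3.1 and 3.4 hold. Let $\lambda\ge C_0\sqrt{\log p/n}$, with $C_0=C_0(K)$ large enough, and let $s\lambda^2\le c$. With probability at least $1-C/n-C/p$, the estimator (2.1) has $\hat\rho>0$ and $\hat\theta+\hat\ell\le C\lambda\sqrt s$.*

Part (i) and Theorem 3.2 give (1.3) for $R_{\rm in}$. Part (ii) leads to the direct strengthening of (1.2).

**Corollary 3.6.** *Under the conditions of Proposition 3.5(ii), with probability at least $1-C/n-C/p$,*

$$R_{\rm in}\le C\big(n^{-2/3}+\min\{Js\lambda^2,\ \lambda\sqrt s\}\big).$$

*If moreover $J<\infty$, $p\to\infty$ and $s\lambda^2\to0$, then*

$$R_{\rm in}=\kappa n^{-2/3}+J\hat\theta^2+o_P(n^{-2/3}+s\lambda^2).$$

*Both statements also hold for $R_{\rm out}$.*

## 4. Prediction

By (2.2), no estimate of the link can bring $R_{\rm out}$ below $\mathcal A(\hat\rho)$. The next theorem shows that Step II nearly attains this value, and that the two errors agree.

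**Theorem 4.1.** *Under Assumption 3.1, the following holds with probability at least $1-C/n$. If $\hat\rho>0$ and $\hat\ell\vee\sqrt{\log n/n}\le\ell\le\eta\le c$, then*

$$\mathcal A(\hat\rho)\le R_{\rm out}\le(1+C\eta^2)\mathcal A(\hat\rho)+Cn^{-2/3}+Ce^{-c\eta/\ell},\tag{4.1}$$

$$\big|\sqrt{R_{\rm in}}-\sqrt{R_{\rm out}}\big|\le C\Big(\eta\sqrt{R_{\rm out}}+\frac{\log^2n}{\sqrt n}+e^{-c\eta/\ell}\Big).\tag{4.2}$$

*Furthermore, Theorem 3.2 holds with $R_{\rm out}$ in place of $R_{\rm in}$.*

The proof uses two propositions, established in Appendix C. Call a pair $(U,Y)$ *regular* if $g(u)=\mathbb E(Y\mid U=u)$ is nondecreasing, $U$ has a density $q$, and

$$ce^{-0.51u^2}\le q(u)\le Ce^{-0.49u^2},\qquad\mathbb E\Big(\exp\frac{Y^2}{C(1+u^2)}\,\Big|\,U=u\Big)\le2.\tag{4.3}$$

Put $h=n^{-1/3}$. A sequence of regular pairs, with common constants in (4.3), *converges locally* if for almost every $u$ and every $x$

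$$q_n(u+hx)\to\phi(u),\quad\operatorname{Var}_n(Y\mid U=u+hx)\to\sigma^2(u),\quad\frac{g_n(u+hx)-g_n(u)}h\to f'(u)x.\tag{4.4}$$

Let $G\sim N(0,1)$ be independent of $(Z,\varepsilon)$. For $v=(\varphi,\alpha_0,\alpha_1,\alpha_2,\tau)$ with $0\le\varphi\le\pi/2$, put $\rho=\cos\varphi$, $\theta=\sin\varphi$ and

$$U^v=\rho Z+\theta(\alpha_0+\alpha_1Z+\alpha_2Y+\tau G),\qquad\ell(v)=|\alpha_0|+|\alpha_1|+|\alpha_2|+|\tau-1|.$$

For a function $H(z,u)$ write $\|H\|_v^2=\mathbb EH(Z,U^v)^2$ and $\|H\|_0^2=\mathbb EH(Z,\rho Z+\theta G)^2$. The bias caused by leakage is

$$\delta_v(u)=\mathbb E(Y\mid U^v=u)-T_\rho f(u).$$

**Proposition 4.2.** *There is $c_0=c_0(K)>0$ such that, whenever $\ell(v)\le\ell\le\eta\le c_0$:*

*(i) the pair $(U^v,Y-\delta_v(U^v))$ is regular, its regression function is $T_\rho f$, and $|\delta_v(u)|\le C(1+|u|)$;*

*(ii) $\|\delta_v\|_v\le C\eta\sqrt{\mathcal A(\rho)}+Ce^{-c\eta/\ell}$;*

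*(iii) $\big|\|H\|_0-\|H\|_v\big|\le C\eta\|H\|_v+Ce^{-c\eta/\ell}\,[\mathbb EH(Z,U^v)^4]^{1/4}$ for every $H$.*

*If $\ell(v_n)\to0$ and $\theta_n=O(n^{-1/3})$, the pairs in (i) converge locally.*

**Proposition 4.3.** *Let $\hat g$ be the isotonic fit to $n$ independent copies of a regular pair, extended to the line as in Step II. Put $m_n=\mathbb E\int(\hat g-g)^2q$. Then:*

*(i) $\big|\|\hat g-g\|_n-\sqrt{m_n}\big|\le Cn^{-0.35}$ w.o.p.;*

*(ii) $m_n\le Cn^{-2/3}$;*

*(iii) $n^{2/3}m_n\to\kappa$ along any locally convergent sequence.*

*Proof of Theorem 4.1.* We treat a single Gram estimator, with failure probability $Cn^{-10}$. A union bound then covers the list in Step I.

*Part 1: reduction to three dimensions.* Take $\mathbf G$ from Lemma 2.2. By standard tail bounds and Rosenthal's inequality, w.o.p.

$$\|\mathbf P\mathbf G\|_n+\big|\|\mathbf G\|_n-1\big|\le C\sqrt{\frac{\log n}n},\quad\max_i(|Z_i|+|Y_i|+|G_i|)\le C\sqrt{\log n},\quad\frac1n\sum_iY_i^4\le C.$$

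By Assumption 3.1 the second moment matrix of $(1,Z,Y)$ has smallest eigenvalue at least $c$, and w.o.p. so does its empirical version. We also assume the event of Lemma A.2 for the points $(Z_i,Y_i,G_i)$.

Lemma 2.2 gives

$$\mathbf w=\mathbf P(\mathbf w-\tau\mathbf G)+\tau\mathbf G,\qquad\tau=\|\mathbf P^\perp\mathbf w\|_n/\|\mathbf P^\perp\mathbf G\|_n.$$

Here $|\tau-1|\le C\ell$. The first summand has empirical norm at most $C\ell$, so it is a combination of $\mathbf 1,\mathbf Z,\mathbf Y$ with coefficients at most $C\ell$. Hence

$$X_i^\top\bar\beta=U_i^{\hat v}\ \text{ for all }i,\qquad\ell(\hat v)\le C\ell,\tag{4.5}$$

for a random $\hat v$ with angle $\arccos\hat\rho$. This is also trivially true when $\hat\theta=0$.

*Part 2: a fixed parameter.* Let $\mathcal V$ be the set of parameters $v\in n^{-2}\mathbb Z^5$ with $\ell(v)\le c_0$. It has at most $Cn^{10}$ elements. For $v\in\mathcal V$, let $\tilde f_v$ be the isotonic fit of the $Y_i$ on the $U_i^v$. Let $m_n(v)$ be the number $m_n$ for the pair in Proposition 4.2(i).

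Subtracting $\delta_v(U_i^v)$ from the responses moves the fit by at most $\|\delta_v(U^v)\|_n$ in empirical norm, since projection is a contraction. Bernstein's inequality for $\delta_v^2\wedge b^2$ bounds this by $2\|\delta_v\|_v+Cb^2/\sqrt n$ w.o.p. By Proposition 4.3(i) and a union bound, with probability at least $1-Cn^{-10}$,

$$\Big|\|\tilde f_v(U^v)-T_\rho f(U^v)\|_n-\sqrt{m_n(v)}\Big|\le2\|\delta_v\|_v+Cn^{-0.35}\quad\text{for all }v\in\mathcal V.\tag{4.6}$$

The remainder of the argument is deterministic.

*Part 3: rounding.* Round $\hat v$ to a point $v\in\mathcal V$ with $\ell(v)\le\ell(\hat v)$, moving each coordinate by at most $n^{-2}$. Then $\max_i|U_i^v-U_i^{\hat v}|\le1/n$. Since $U^v$ has a bounded density, (A.1) shows that an interval of length $4/n$ contains at most $k=\lceil C\log n\rceil$ of the $U_i^v$. So the two ranks of any observation differ by at most $k$.

Let $y$ and $y'$ list the responses in the orders given by $v$ and $\hat v$, and let $\Pi$ be the isotonic projection. The partial sums of $y-y'$ are at most $2kb$ in absolute value, and its total sum is zero. The vector $\Pi y-\Pi y'$ has total variation at most $4b$. Summation by parts gives

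$$\|\Pi y-\Pi y'\|_2^2\le(y-y')^\top(\Pi y-\Pi y')\le8kb^2.$$

If $U_i^v$ has rank $j$, then $\hat f(U_i^v)$ and $\hat f(U_i^{\hat v})$ are entries of $\Pi y'$ with indices within $k$ of $j$. Shifts of this size change a monotone vector with entries in $[-b,b]$ by at most $8kb^2$ in squared Euclidean norm. Therefore

$$\|\hat f(U^v)-\tilde f_v(U^v)\|_n+\|\hat f(U^v)-\hat f(U^{\hat v})\|_n\le Cb^2/\sqrt n.\tag{4.7}$$

*Part 4: population norms.* The variables $\hat f(U^v)$, $T_\rho f(U^v)$ and $f(Z)$ are monotone functions of linear forms in $(Z,Y,G)$. Clipping them at $\pm b$ changes no sample value, and changes population norms by at most $1/n$. So Lemma A.2 applies to their differences.

Put $\epsilon=e^{-c\eta/\ell}$, and use Proposition 4.2 with $C\ell$ and $C\eta$ in place of $\ell$ and $\eta$. From (4.6), (4.7) and Lemma A.2,

$$\Big|\|\hat f-T_\rho f\|_v-\sqrt{m_n(v)}\Big|\le C\big(\eta\sqrt{\mathcal A(\rho)}+n^{-0.35}+\epsilon\big),\tag{4.8}$$

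$$\Big|\sqrt{R_{\rm in}}-\|\hat f(u)-f(z)\|_v\Big|\le Cb^2/\sqrt n.\tag{4.9}$$

The fit $\tilde f_v$ consists of block averages of the responses, so its empirical fourth moment is at most $C$. By (4.7) and boundedness by $b$, the same holds for $\hat f(U^v)$. Inequality (A.1) implies $P(A)\le2P_n(A)+C\log n/n$. Integrating this over level sets shows that the population fourth moment of $\hat f(U^v)$ is at most $C$ too.

Now apply Proposition 4.2(iii) to the norms in (4.8) and (4.9). They become $\|\hat f-T_\rho f\|_\phi$ and $[\mathcal A(\rho)+\|\hat f-T_\rho f\|_\phi^2]^{1/2}$. By (2.3), replacing $\rho$ by $\hat\rho$ changes each by at most $C/\sqrt n$. In view of (2.2), inequality (4.9) gives (4.2). Inequality (4.8) and Proposition 4.3(ii) give

$$\Big|\sqrt{R_{\rm out}-\mathcal A(\hat\rho)}-\sqrt{m_n(v)}\Big|\le C\Big(\eta\sqrt{\mathcal A(\hat\rho)}+\eta n^{-1/3}+n^{-0.35}+\epsilon\Big),\tag{4.10}$$

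and (4.1) follows.

*Part 5: the constant.* Propositions 4.2 and 4.3, applied with $\theta=0$, show that $\kappa<\infty$. We claim that for any $\ell_n\to0$,

$$\sup_{\ell(v)\le C\ell_n}\frac{|m_n(v)-\kappa n^{-2/3}|}{n^{-2/3}+\mathcal A(\rho)}\to0.\tag{4.11}$$

It suffices to check subsequences $v_n$ along which $n^{1/3}\theta_n$ is bounded or tends to infinity. In the first case the pairs converge locally, and Proposition 4.3(iii) applies. In the second, the numerator is $O(n^{-2/3})$ while $\mathcal A(\rho_n)\ge\Upsilon^2\theta_n^2\gg n^{-2/3}$.

Take $\ell=\ell_n\vee\sqrt{\log n/n}$. In general choose $\eta=\sqrt\ell$, so that $\epsilon=o(\ell_n^{\,j}+n^{-2/3})$ for every $j$. If $\ell_n\log n\to0$, choose instead $\eta=C\ell\log n$, so that $\epsilon\le1/n$. In both cases $\eta\to0$. Then (4.10), (4.11) and (2.3) yield

$$R_{\rm out}-\mathcal A(\hat\rho)=\kappa n^{-2/3}+o\big(\mathcal A(\hat\rho)+n^{-2/3}\big)+O(\epsilon)$$

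on an event whose probability tends to one. □

## 5. An explicit example

For uncorrelated covariates the angle $\hat\theta$ can be computed as well. Let $z\in\mathbb R^p$ have the entries of $\Upsilon\beta^*/\lambda$, clipped to $[-1,1]$, and put

$$s_\lambda=\|z\|_2^2-(z^\top\beta^*)^2.$$

If $\Upsilon|\beta_j^*|\ge\lambda$ for all $j\in S$, then $s_\lambda=s-\|\beta^*\|_1^2$.

**Corollary 5.1.** *Suppose that Assumption 3.1 holds, $\Sigma=\mathbf I$, $p\to\infty$, $\lambda\ge C_0\sqrt{\log p/n}$ and $s\lambda^2\to0$. Then the estimator (2.1) satisfies $\hat\theta^2=s_\lambda\lambda^2/\Upsilon^2+o_P(s\lambda^2)$. If $J<\infty$, both $R_{\rm in}$ and $R_{\rm out}$ equal*

$$\kappa n^{-2/3}+\frac{J}{\Upsilon^2}\,s_\lambda\lambda^2+o_P(n^{-2/3}+s\lambda^2).\tag{5.1}$$

Suppose that $s_\lambda\asymp s$. If $f$ has a jump, then Lemma 2.1 and Theorems 3.2 and 4.1 show that both errors have exact order $\lambda\sqrt s$. So each of the two rates in the minimum of Corollary 3.6 is attained, and (1.2) does not extend to discontinuous links.

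We can also quantify the cost of sample splitting. Suppose that $J<\infty$, $\kappa>0$, $s_\lambda\asymp s$ and $\Upsilon|\beta_j^*|\ge\sqrt2\lambda$ on $S$. Run the two steps on separate halves of the data, with the penalty rescaled to $\sqrt2\lambda$. This multiplies the two leading terms of (5.1) by $2^{2/3}$ and $2$ (Appendix D). The root mean squared error therefore grows by an asymptotic factor between $2^{1/3}\approx1.26$ and $2^{1/2}\approx1.41$. The simulations in [14], in somewhat different settings, report factors between $1.2$ and $1.5$.

## 6. Discussion

To first order, the two steps contribute separate errors, and Step I matters only through $\hat\rho$. For a link with $J<\infty$ its contribution is $J\hat\theta^2$, and for a link with a jump it is of order $\hat\theta$. These statements describe the two step procedure. They do not assert that it is optimal among all estimators.

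Two restrictions remain. Lemma 2.2 uses the invariance of a Gaussian matrix under rotations of $\mathbb R^n$, so the question in [14] about elliptical designs is not settled here. Also, our theorems need small leakage. Lemma 2.2 remains valid when the number of selected variables is proportional to $n$. It may be possible to combine it with the corrections of [2, 16] and remove the leakage before Step II.

## Appendix A: Auxiliary results

We use the following standard properties of the isotonic projection [8, 22]. Write $\bar y_{j:k}$ for the average of $y_j,\dots,y_k$. Then

$$(\Pi y)_i=\min_{k\ge i}\max_{j\le i}\bar y_{j:k}=\max_{j\le i}\min_{k\ge i}\bar y_{j:k}.$$

The map $\Pi$ preserves sums and the coordinatewise order. Hence changing one coordinate of $y$ by $t$ changes $\Pi y$ by $|t|$ in $\ell_1$ norm. If $j$ minimizes $\sum_{i\le j}(y_i-t)$, then $(\Pi y)_j\le t\le(\Pi y)_{j+1}$ whenever these entries exist. This is the *switch relation*.

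**Lemma A.1** ([20, Corollary 5.35] and [13]). *Let $\mathbb G$ be an $n\times k$ standard Gaussian matrix, $g\sim N(0,\mathbf I_k)$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, we have $|\|\mathbb Gx\|_2-\sqrt n|\le\sqrt k+t$ for all unit vectors $x$. For a set $\mathcal T$ of unit vectors, with probability at least $1-2e^{-t^2}$,*

$$\sup_{x\in\mathcal T}\big|\|\mathbb Gx\|_2-\sqrt n\big|\le C\Big(\mathbb E\sup_{x\in\mathcal T}|g^\top x|+t\Big).$$

**Lemma A.2.** *Let $P_n$ be the empirical measure of $n$ independent draws from a law $P$ on $\mathbb R^3$. W.o.p., every intersection $A$ of two open or closed halfspaces satisfies*

$$|P_n(A)-P(A)|\le C\sqrt{P(A)\log n/n}+C\log n/n.\tag{A.1}$$

*On this event, if $h_1,h_2:\mathbb R^3\to[-b,b]$ are monotone functions of linear forms, then*

$$\big|\|h_1-h_2\|_{L^2(P_n)}-\|h_1-h_2\|_{L^2(P)}\big|\le Cb\sqrt{\log n/n}.$$

*Proof.* The sets have bounded VC dimension, and (A.1) is the relative deviation inequality of Vapnik and Chervonenkis [4, Theorem 5.1]. Put $H=h_1-h_2$ and $e=b\sqrt{\log n/n}$. We have

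$$H_+^2=2\iint_{-b\le r<t\le b}1\{h_2\le r,\ h_1>t\}\,dr\,dt,$$

and similarly for $H_-^2$. Integrating (A.1) and using Cauchy–Schwarz gives $|P_nH^2-PH^2|\le C(e\sqrt{PH^2}+e^2)$, which implies the claim. □

## Appendix B: In-sample prediction proofs

*Proof of Theorem 3.2.* Choose $\ell$ and $\eta$ as in Part 5 of the proof of Theorem 4.1. By (4.1), $R_{\rm out}\le C$. Since $\eta\to0$ and $\log^2n/\sqrt n=o(n^{-1/3})$, inequality (4.2) gives

$$R_{\rm in}=R_{\rm out}+o(R_{\rm out}+n^{-2/3})+O(\epsilon)$$

with probability tending to one. Insert the expansion of $R_{\rm out}$. □

*Proof of Lemma 2.1.* Let $f_k$ be the coefficients of $f$ in the orthonormal Hermite basis, so that $f_1=\Upsilon$. The coefficients of $T_\rho f$ are $\rho^kf_k$. Hence

$$\mathcal A(\rho)=\sum_{k\ge1}f_k^2(1-\rho^{2k})=\theta^2\sum_{k\ge1}f_k^2(1+\rho^2+\dots+\rho^{2k-2}).$$

This gives the lower bound and the monotone limit $\sum kf_k^2=J$.

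Let $(Z,U)$ be standard bivariate normal with correlation $\cos\varphi$. Differentiating the joint distribution function in the correlation gives the classical formula

$$\mathbb P(Z\le t<U)=\frac1{2\pi}\int_0^\varphi e^{-t^2/(1+\cos x)}dx\le\frac{\varphi}{2\pi}e^{-t^2/2}.$$

By Minkowski's inequality, for $\rho=\cos\varphi$,

$$\sqrt{\mathcal A(\rho)}\le\big[\mathbb E(f(Z)-f(U))^2\big]^{1/2}\le C\sqrt\varphi\int e^{-t^2/4}\,df(t)\le C\sqrt\theta.$$

If instead the correlation is $\rho^2$, then $\mathbb E(f(Z)-f(U))^2=2\mathcal A(\rho)$. The same formula, at a jump point $t$, gives $\mathcal A(\rho)\ge c_f\theta$.

Finally, with $d=|\rho-\rho'|$,

$$(\rho^k-\rho'^k)^2\le|\rho^{2k}-\rho'^{2k}|\le1-(1-d)^{2k}.$$

Summing against $f_k^2$ and using $\mathcal A(1-d)\le C\sqrt d$ proves (2.3). □

*Proof of Proposition 3.5.* (i) Condition on $(\mathbf Z,\mathbf Y)$ and fix a support of size $k$. The corresponding columns of $\mathbb W$ can be written as $\mathbb GA$, with $\mathbb G$ an $n\times k$ standard Gaussian matrix and $A$ deterministic. Every $\mathbf w$ arising from this support equals $\mathbb Gx$ for a unit vector $x$. Apply Lemma A.1 to $\mathbb G$, and to $\mathbf P\mathbb G$ viewed as a Gaussian matrix with at most three rows. This gives

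$$\sqrt n\,\hat\ell\le\sqrt3+2\sqrt k+2t$$

with probability at least $1-4e^{-t^2/2}$. Take a union bound over at most $(ep/k)^k$ supports.

(ii) We adapt the usual cone argument [3], centering it at the multiple of $\beta^*$ nearest to $\hat\beta$. Put $t=\hat\beta^\top\Sigma\beta^*$ and $d=\hat\beta-t\beta^*$. Then

$$\mathbb Xd=\mathbb Wd=\mathbb W\hat\beta,\qquad\|\hat\beta\|_\Sigma^2=t^2+\|d\|_\Sigma^2,\qquad\mathbf w=\mathbb Xd/\|d\|_\Sigma.$$

Let $\lambda_0=C\sqrt{\log p/n}$. With probability at least $1-C/n-C/p$, the following statements hold.

- By Chebyshev's inequality, $\frac12\le\|\mathbf Z\|_n\le2$, $\|\mathbf Y\|_n\le C$, and $\langle\mathbf Z,\mathbf Y\rangle_n/\|\mathbf Z\|_n^2$ is within $\Upsilon/4$ of $\Upsilon$.
- By a $\chi^2_3$ tail bound for each column, $\|\mathbf P\mathbb Wx\|_n\le\lambda_0\|x\|_1$ for all $x$.
- By Lemma A.1 and $\mathbb E\|\Sigma^{1/2}g\|_\infty\le C\sqrt{\log p}$,

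$$\big|\|\mathbb Xx\|_n-\|x\|_\Sigma\big|\le C\lambda\sqrt s\,\|x\|_\Sigma\quad\text{whenever }\|x\|_1\le9K^2\sqrt s\,\|x\|_\Sigma.\tag{B.1}$$

The optimality condition is $\mathbb X^\top(\mathbf Y-\mathbb X\hat\beta)/n=\lambda\hat z$, with $\hat z$ a subgradient of $\|\cdot\|_1$ at $\hat\beta$. Comparison with $\beta=0$ gives $\lambda\|\hat\beta\|_1\le C$, and Assumption 3.4 gives $\|\beta^*\|_1\le K\sqrt s$. Multiplying the optimality condition by $\beta^*$ therefore yields

$$|\langle\mathbf Z,\mathbf Y-t\mathbf Z\rangle_n|\le K\lambda\sqrt s+C\lambda_0/\lambda.$$

For large $C_0$ and small $c$, it follows that $|t-\Upsilon|\le\Upsilon/2$. In particular $\hat\rho>0$.

Now multiply the optimality condition by $d$. For large $C_0$,

$$\|\mathbb Xd\|_n^2+\lambda\|d_{S^c}\|_1-\lambda\|d_S\|_1\le\langle\mathbf Y-t\mathbf Z,\mathbb Wd\rangle_n\le C\lambda_0\|d\|_1\le\frac{\lambda}{4K}\|d\|_1.$$

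Bounding $\|d_S\|_1$ by Assumption 3.4 gives

$$\|\mathbb Xd\|_n^2+\frac\lambda{2K}\|d_{S^c}\|_1\le2K\lambda\sqrt s\,\|d\|_\Sigma.$$

Hence $\|d\|_1\le9K^2\sqrt s\|d\|_\Sigma$, and (B.1) applies to $d$. We obtain $\|d\|_\Sigma\le C\lambda\sqrt s$, and so $\hat\theta\le\|d\|_\Sigma/t\le C\lambda\sqrt s$. If $\hat\theta>0$, we also obtain $|\|\mathbf w\|_n-1|\le C\lambda\sqrt s$ and $\|\mathbf P\mathbf w\|_n\le\lambda_0\|d\|_1/\|d\|_\Sigma\le C\lambda\sqrt s$. □

*Proof of Corollary 3.6.* Use (4.1) and (4.2) with $\eta=c$ and $\ell=C\lambda\sqrt s\vee\sqrt{\log n/n}$. Both errors are then at most $C(\mathcal A(\hat\rho)+n^{-2/3}+\ell^2)$. Lemma 2.1, Proposition 3.5(ii) and $J\ge\Upsilon^2$ give the first claim. For the second, use (3.1) and its analogue for $R_{\rm out}$ with $j=2$, together with $\mathcal A(\hat\rho)=(J+o_P(1))\hat\theta^2$. □

*Comparison of the covariance assumptions.* This argument is essentially from [18]. Assumption 3.1 of [14] says that the columns of $M=\Sigma_{SS}^{-1}\Sigma_{SS^c}$ have $\ell_1$ norm at most $1-\kappa_0$, that the eigenvalues of $\Sigma_{SS}$ lie in $[\lambda_{\min},\lambda_{\max}]$, and that $\operatorname{Var}(X_j\mid X_S)\le\Omega$. Then $\Sigma_{jj}\le\Omega+\lambda_{\max}$. Moreover, for every $h$,

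$$\sqrt{s/\lambda_{\min}}\,\|h\|_\Sigma\ge\|h_S+Mh_{S^c}\|_1\ge\|h_S\|_1-(1-\kappa_0)\|h_{S^c}\|_1.$$

So Assumption 3.4 holds for a suitable $K$.

## Appendix C: Prediction proofs

*Proof of Proposition 4.2.* The variables $U=\rho Z+\theta G$ and $V=\theta Z-\rho G$ are independent standard normals, with $Z=\rho U+\theta V$ and $G=\theta U-\rho V$. The law of $(Z,Y,U^v)$ is the law of $(Z,Y,U)$ after reweighting by $\Lambda=\Lambda(Z,Y,G)$, where

$$\Lambda(z,y,x)=\frac{\phi\big((x-\alpha_0-\alpha_1z-\alpha_2y)/\tau\big)}{\tau\,\phi(x)}.$$

The logarithm of $\Lambda$ is a quadratic polynomial whose coefficients are at most $C\ell$ in absolute value. Put $Q=1+U^2+V^2+\varepsilon^2$. Then $|\log\Lambda|\le C\ell Q$ and $\mathbb Ee^{cQ}\le C$. We take $c_0$ so small that this exponential moment dominates all factors $e^{C\ell Q}$ below. Put $T=\eta/\ell$.

(i) The density of $U^v$ is $\omega\phi$, where $\omega(u)=\mathbb E(\Lambda\mid U=u)$. Jensen's inequality gives

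$$|\log\omega(u)|\le C\ell(1+u^2),\tag{C.1}$$

which proves the density bounds in (4.3). Also,

$$\mathbb E(e^{cY^2}\mid U^v=u)=\mathbb E(e^{cY^2}\Lambda\mid U=u)/\omega(u)\le e^{C(1+u^2)}.$$

By Jensen's inequality again, $Y$ has conditional sub-Gaussian norm at most $C(1+|u|)$. The same bound follows for $\delta_v(u)$ and for $Y-\delta_v(u)$.

(ii) Write $g=T_\rho f(U)=\mathbb E(Y\mid U)$. Then $\delta_v(U)=D/\omega(U)$, where $D=\mathbb E[(Y-g)(\Lambda-1)\mid U]$. Let $V'$ be a further independent standard normal, and put

$$Z'=\rho U+\theta V',\qquad Y'=F(Z',\varepsilon),\qquad\Lambda'=\Lambda(Z',Y',-V).$$

Integrating over $V$ gives $\mathbb E(\Lambda'\mid U,V',\varepsilon)=1$. So $(Y'-g)(\Lambda'-1)$ has conditional mean zero given $U$. Subtracting it,

$$D=\mathbb E\big[(Y-Y')(\Lambda-1)+(Y'-g)(\Lambda-\Lambda')\,\big|\,U\big].$$

Let $\bar Q=Q+V'^2$. Since $1-\rho\le\theta$, we have $|Z-Z'|+|G+V|\le C\theta\sqrt{\bar Q}$. The mean value theorem and (C.1) give

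$$\frac{|D|}{\sqrt{\omega(U)}}\le C\ell\,\mathbb E\Big[\bar Qe^{C\ell\bar Q}\big(|Y-Y'|+\theta\sqrt{\bar Q}\big)\,\Big|\,U\Big].$$

The $L^2$ norm of the left side is $\|\delta_v\|_v$. On the right, the term containing $\theta$ has norm at most $C\ell\theta\le C\eta\sqrt{\mathcal A(\rho)}$, by Lemma 2.1. In the other term, the event $\{\bar Q>T\}$ contributes at most $Ce^{-cT}$. Its complement contributes at most $C\eta$ times the $L^2$ norm of $\mathbb E(|Y-Y'|\mid U)$. Since $F$ is monotone in its first argument,

$$\mathbb E|F(z,\varepsilon)-F(z',\varepsilon)|=|f(z)-f(z')|.\tag{C.2}$$

That norm is therefore at most $[\mathbb E(f(Z)-f(Z'))^2]^{1/2}=\sqrt{2\mathcal A(\rho)}$.

(iii) Under the reweighted law, $H$ has norm $\|H\|_v$ and $H\Lambda^{-1/2}$ has norm $\|H\|_0$. So it suffices to bound the norm of $H(\Lambda^{-1/2}-1)$ under that law. On $\{Q\le T\}$ we have $|\Lambda^{-1/2}-1|\le C\eta$. On $\{Q>T\}$, use Cauchy–Schwarz and $\mathbb E[e^{C\ell Q}1\{Q>T\}]\le Ce^{-cT}$.

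It remains to verify (4.4). Let $u$ be a point where $f$ is differentiable, as almost every point is. The first limit follows from (C.1).

Given $U=u+hx$, we have $Z=u+t_n$, where $t_n=\rho_nhx+(\rho_n-1)u+\theta_nV$. For fixed $u$ and $x$, it satisfies $|t_n|=O(h)(1+|V|)$ and $\mathbb Et_n=hx+o(h)$. By (C.2), $F(u+t_n,\varepsilon)\to F(u,\varepsilon)$ in probability. Also $\Lambda\to1$. Dominated convergence for the first two conditional moments gives the second limit.

Finally, differentiability and linear growth give $f(u+t)=f(u)+t\,(f'(u)+e(t))$, where $e$ is bounded and $e(t)\to0$ as $t\to0$. Hence $T_{\rho_n}f(u+hx)=f(u)+f'(u)hx+o(h)$, which gives the third limit. □

*Proof of Proposition 4.3.* Write $\Delta=\hat g-g$ and $\xi_i=Y_i-g(U_i)$. By (4.3), $|g(u)|\le C(1+|u|)$, so

$$|\Delta(u)|\le\max_i|Y_i|+C(1+|u|),\qquad\mathbb E\max_iY_i^4\le Cb^4.\tag{C.3}$$

(i) The idea is that a truncated loss has small bounded differences, and that the truncation has little effect. Let $a=n^{-1/4}$ and

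$$\Psi=\sum_i\big[(\hat g_b(U_i)-g(U_i))^2\wedge a^2\big],$$

where $\hat g_b$ is the fit to the responses clipped at $\pm b$.

Consider deleting one observation. The fit at the remaining points is the same as if we had kept it and replaced its response by the leave-one-out fitted value of a neighbor. Thus the fit moves by at most $2b$ in $\ell_1$ norm, and $\Psi$ moves by at most $4ab+a^2$. Replacing an observation changes $\Psi$ by at most twice as much. By McDiarmid's inequality, w.o.p.

$$|\Psi-\mathbb E\Psi|\le Cab\sqrt{n\log n}\le Cb^2n^{1/4}.$$

Now index the observations in increasing order of $U_i$. By (4.3), w.o.p. $\max_i|U_i|\le C\sqrt{\log n}$, all $|Y_i|$ and $|g(U_i)|$ are at most $b$, and every sum of $k$ consecutive $\xi_i$ is at most $b\sqrt k$ in absolute value, for all $k$. The min-max formula then gives

$$\Delta(U_i)\le g(U_{i+k-1})-g(U_i)+b/\sqrt k,\qquad i\le n-k+1.$$

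For $0<x\le2b$ take $k=\lceil4b^2/x^2\rceil$. If $\Delta(U_i)>x$, then either $i>n-k+1$ or the increment of $g$ above exceeds $x/2$. These increments sum to at most $2b(k-1)$. Together with the symmetric argument, this gives

$$\#\{i:|\Delta(U_i)|>x\}\le Cb^3/x^3.$$

For $x>2b$ the count is zero. Therefore

$$0\le n\|\Delta\|_n^2-\Psi\le\int_a^\infty2x\cdot Cb^3x^{-3}\,dx\le Cb^3n^{1/4}.$$

So w.o.p. $\|\Delta\|_n$ is within $Cb^{3/2}n^{-3/8}\le Cn^{-0.35}$ of the constant $\sqrt{\mathbb E\Psi/n}$. By Lemma A.2, so is $(\int\Delta^2q)^{1/2}$. By (C.3), the exceptional event contributes negligibly to the second moment, so $\sqrt{m_n}$ is within $Cn^{-0.35}$ of the same constant.

(ii) Let $P$ be the law of $U$. Let $\mathcal E$ be the event that every interval $I$ with $nP(I)\ge b$ contains at least $nP(I)/2$ design points. By (A.1) it holds w.o.p.

We first prove a maximal inequality. For any interval $I$ whose closure contains $u$,

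$$\mathbb E(\xi^4\mid U\in I)\le C\,\mathbb E((1+U^2)^2\mid U\in I)\le C(1+u^2)^2.$$

The second inequality is clear if $I$ has length at most one. Otherwise $P(I)\ge ce^{-Cu^2}$, and it follows from $\mathbb Ee^{U^2/4}\le C$ and Jensen's inequality. Hence, if $nP(I)\ge1$, the sum of the $\xi_i$ with $U_i\in I$ has fourth moment at most $C(1+u^2)^2(nP(I))^2$.

Fix such an interval $I_0$, with $k_0=nP(I_0)\ge b$. Let $I$ range over the intervals that contain $I_0$ and share an endpoint with it, and let $\bar\xi_I$ be the average of the $\xi_i$ with $U_i\in I$. Given the design, the sums form a martingale as the free endpoint moves. Apply Doob's inequality on each range $2^jk_0\le nP(I)\le2^{j+1}k_0$ and sum over $j$. This gives

$$\mathbb P\Big(\mathcal E,\ \sup_I|\bar\xi_I|\ge x\Big)\le\frac{C(1+u^2)^2}{k_0^2x^4}.\tag{C.4}$$

Taking $I_0=[u,u+d]$ and $I_0=[u-d,u]$, and assuming $k_0\ge b$ for both, the min-max formula gives on $\mathcal E$

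$$|\Delta(u)|\le g(u+d)-g(u-d)+\sup_I|\bar\xi_I|,\tag{C.5}$$

where the supremum runs over both families.

We choose $d$ by means of a maximal function. Put

$$M(u)=1+\sup_{0<d\le1}\frac{g(u+d)-g(u-d)}d,\qquad H(u)=e^{0.52u^2}M(u).$$

By the Hardy–Littlewood inequality for the measure $dg$, the set $\{u\in[j,j+1]:M(u)>x\}$ has length at most $C(1+|j|)/x$. Thus $\int_j^{j+1}M^{0.8}\le C(1+|j|)$. Since $0.8\cdot0.52<0.49$,

$$\int(1+|u|)^3H(u)^{0.8}q(u)\,du\le C.\tag{C.6}$$

Let $\mathcal U=\{u:H(u)\le n^{0.9}\}$. By (C.3) and (C.6), the complements of $\mathcal U$ and $\mathcal E$ contribute at most $Cb^2n^{-0.72}=o(n^{-2/3})$ to $m_n$.

For $u\in\mathcal U$ take $d=(H/n)^{1/3}/M\le1$. The increment of $g$ in (C.5) is then at most $(H/n)^{1/3}$. Both intervals have

$$k_0\ge cnd\,e^{-0.52u^2}=c(n/H)^{2/3}\ge b.$$

So (C.4) gives $\mathbb E[1_{\mathcal E}|\Delta(u)|^{2.4}]\le C(1+|u|)^{2.4}(H/n)^{0.8}$. By (C.6),

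$$\mathbb E\Big[1_{\mathcal E}\int_{\mathcal U}|n^{1/3}\Delta|^{2.4}q\Big]\le C.\tag{C.7}$$

This proves (ii).

(iii) Fix $u$ satisfying (4.4), and abbreviate $\gamma=f'(u)$, $\sigma=\sigma(u)$ and $\phi=\phi(u)$. We show that

$$\Delta(u)/h\to(4\sigma^2\gamma/\phi)^{1/3}\,\mathbb C\quad\text{in distribution.}\tag{C.8}$$

If $\gamma=0$, use (C.4) and (C.5) with $d=rh$. They give $\limsup_n\mathbb P(|\Delta(u)|>xh)\le C_ur^{-2}x^{-4}$ for all $r,x>0$. Letting $r\to\infty$ proves (C.8).

If $\gamma>0$, we follow the usual switching argument [8]. For fixed $y$ put

$$\Gamma_n(x)=h\sum_i\big(Y_i-g_n(u)-hy\big)\big(1\{U_i\le u+hx\}-1\{U_i\le u\}\big).$$

By (4.4) and dominated convergence, the mean of $\Gamma_n$ converges locally uniformly, and its covariance converges, to those of

$$\Gamma(x)=\sigma\sqrt\phi\,B(x)+\phi\,(\gamma x^2/2-yx).$$

The summands are indexed by intervals, and (4.3) gives Lyapunov's condition because $nh^5\to0$. Hence $\Gamma_n$ converges weakly to $\Gamma$ on compact sets [19, Theorem 19.28].

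To localize the minimizers, choose $r$ with $\gamma r>|y|+2$. By monotonicity, for large $n$ we have $g_n-g_n(u)-hy\ge h$ to the right of $u+hr$. Thus on $\mathcal E$, for $x\ge r'>r$, the inequality $\Gamma_n(x)\le\Gamma_n(r)$ forces $|\bar\xi_I|\ge h$ for $I=(u+hr,u+hx]$. By (C.4), this happens for some $x\ge r'$ with probability at most $C_u(r'-r)^{-2}$. The left side is treated in the same way, so the minimizers are tight.

By the argmax theorem [19, Corollary 5.58] and Brownian scaling, a minimizer of $\Gamma_n$ converges in distribution to

$$x_*=y/\gamma+\big(4\sigma^2/(\phi\gamma^2)\big)^{1/3}\mathbb C.$$

The nearest design point to the left of $u$ is at distance $o_P(h)$. The switch relation therefore gives

$$\liminf_n\mathbb P(\Delta(u)\le hy)\ge\mathbb P(x_*>0),\qquad\liminf_n\mathbb P(\Delta(u)\ge hy)\ge\mathbb P(x_*<0).$$

Since $y$ is arbitrary and $\mathbb C$ is symmetric, (C.8) follows.

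Finally, let $U\sim q_n$ be independent of the sample. We have $q_n\to\phi$ in $L^1$ and $\mathbb P(\mathcal E,\ U\in\mathcal U)\to1$. By (C.8), the variable $1_{\mathcal E}1_{\mathcal U}(U)\Delta(U)/h$ converges in distribution to

$$\big[4\sigma^2(Z)f'(Z)/\phi(Z)\big]^{1/3}\mathbb C,$$

with $Z$ and $\mathbb C$ independent. Its square is uniformly integrable by (C.7). The second moment of the limit is $\kappa$, so $n^{2/3}m_n\to\kappa$. □

## Appendix D: Proofs for the example and for sample splitting

*Proof of Corollary 5.1.* As in [17], we compare LASSO with its population version $\beta_\lambda=\Upsilon\beta^*-\lambda z$. The vector $z$ vanishes off $S$ and is a subgradient of $\|\cdot\|_1$ at $\beta_\lambda$. Put

$$e=\hat\beta-\beta_\lambda,\qquad\zeta=\mathbb X^\top(\mathbf Y-\mathbb X\beta_\lambda)/n-\lambda z.$$

Each entry of $\zeta$ is an average of independent centered variables with sub-exponential norm at most $C$. Hence $\mathbb E\|\zeta_S\|_2^2\le Cs/n$. For large $C_0$, Bernstein's inequality gives $\|\zeta\|_\infty\le\lambda/2$ with probability tending to one.

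Multiplying the optimality condition by $e$ gives $\|\mathbb Xe\|_n^2+\lambda(\hat z-z)^\top e=\zeta^\top e$. By monotonicity of subgradients, $(\hat z-z)^\top e\ge\|e_{S^c}\|_1$. Therefore

$$\|\mathbb Xe\|_n^2+\frac\lambda2\|e_{S^c}\|_1\le\|\zeta_S\|_2\|e\|_2.$$

Since $\|\zeta_S\|_2\le\lambda\sqrt s/2$, this implies $\|e\|_1\le2\sqrt s\|e\|_2$. Then (B.1) gives

$$\|e\|_2\le4\|\zeta_S\|_2=O_P(\sqrt{s/n})=o_P(\lambda\sqrt s).$$

So $\|\hat\beta\|_2\to\Upsilon$ in probability, and the component of $\hat\beta$ orthogonal to $\beta^*$ has squared norm $s_\lambda\lambda^2+o_P(s\lambda^2)$. This proves the formula for $\hat\theta^2$, and (5.1) follows from Corollary 3.6. □

*Sample splitting.* Condition on the half used in Step I. On the other half, $X_i^\top\bar\beta=\hat\rho Z_i+\hat\theta G_i$, with standard normal $G_i$ independent of each other and of $(Z_i,\varepsilon_i)$. This is (4.5) with $\ell(\hat v)=0$. Parts 2–5 of the proof of Theorem 4.1 apply unchanged with $n/2$ observations, and give (1.3) with $n/2$ in place of $n$. Corollary 5.1, applied to the first half with penalty $\sqrt2\lambda$, doubles the leading term of $\hat\theta^2$. This gives the factors $2^{2/3}$ and $2$ stated in Section 5.
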